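# SHARP BOUNDS ON THE WEAK-* NEIGHBORHOOD IN THE NONLOCAL LYUSTERNIK ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Dmitruk, a surjective linear differential operator remains uniformly covering when its coefficients vary in the intersection of a weak-* neighborhood with a bounded set of $L_\infty$. We find how many integral inequalities are needed to define this neighborhood when the bounded set is replaced by a ball of large radius $R$ in $L_q$. In the worst case their number has the order $R^2$ for $2\le q\le\infty$ and $(R\log R/\log\log R)^2$ for $1<q<2$, while for $q=1$ there may be no such neighborhood. One two-dimensional example gives all these lower bounds. For $q=\infty$, analytic coefficients and no control term, the worst order over the endpoint conditions is $R^{2/(p+1)}$, where $p$ is the order of vanishing of certain commutators. The general bounds carry over to the nonlocal distance estimate, at small residuals, for systems with sliding modes.

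Key words: covering, weak-* topology, widths, Goh transformation, sliding modes.

## 1. LOSS OF COVERING IN A FAMILY OF LINEAR OPERATORS

Let $W$ be the space of pairs $(x,u)$ on $[0,1]$, where $x$ is an absolutely continuous $m$-vector function and $u=(u^1,\dots,u^N)$ is essentially bounded. Its norm is $|x(0)|+\|\dot x\|_1+\sum\|u^j\|_\infty$. For $\alpha\in L_\infty^M$ and $\beta\in L_\infty^N$ define $P[\alpha,\beta]:W\to L_1^m\times\mathbb R^s$ by

$$P[\alpha,\beta](x,u)=\Big(\dot x-\sum\alpha^iA^i(t)x-\sum\beta^jB^j(t)u^j,\ \ K_0x(0)+K_1x(1)\Big).\tag{1}$$

The matrices $A^i,B^j$ are measurable and bounded, and $|\cdot|$ is the Euclidean or the corresponding operator norm. An operator is *$c$-covering* if the image of the unit ball contains the ball of radius $c$. A family is *uniformly covering* if one $c>0$ serves all its members.

We always assume that $P[\alpha_0,\beta_0]$ is onto. Theorem 1 of (Dmitruk, 2002) states that, for every bounded $S\subset L_\infty^{M+N}$, the operators (1) are uniformly covering on $V\cap S$ for some weak-* neighborhood $V$ of $(\alpha_0,\beta_0)$. This is the basis of the nonlocal Lyusternik estimate, developed further in (Dmitruk, 2005, 2007). The proof is by contradiction and gives no information about $V$.

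Say that a weak-* neighborhood of a point $z_0$ has *rank at most $n$* if it contains a set

$$\{z:\ |\langle\varphi_j,z-z_0\rangle|<\delta,\ \ j=1,\dots,n\},\qquad\varphi_j\in L_1,\quad\delta>0.\tag{2}$$

Every weak-* neighborhood has finite rank. Let $n_q(R)$ be the least rank of a neighborhood $V$ of $(\alpha_0,\beta_0)$ such that the operators (1) are uniformly covering for

$$(\alpha,\beta)\in V,\qquad\|\alpha-\alpha_0\|_q\le R.$$

Put $n_q(R)=\infty$ if there is no such $V$. No bound is imposed on $\beta$, and the covering constant may depend on $R$. Set

$$\nu_q(R)=\begin{cases}R^2,&2\le q\le\infty,\\[2pt](R\log R/\log\log R)^2,&1<q<2.\end{cases}\tag{3}$$

In Section 2 we prove that $n_q(R)=O(\nu_q(R))$ for every family (1) and every $q>1$. First we show that neither these orders nor the range of $q$ can be improved. Take $m=M=2$, $\alpha_0=0$, no control term, and

$$P[\alpha]x=\big(\dot x_1-\alpha^1x_1,\ \ \dot x_2-\alpha^2x_1;\ \ x_2(0),\ \ x_2(1)-x_1(0)\big).\tag{4}$$

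**Theorem 1.** The operator $P[0]$ in (4) is onto, and:

(a) $n_q(R)>R^2/(16\pi)$ for all $q$ and all $R\ge8$;

(b) if $1<q<2$, then $n_q(R)\ge c_q\nu_q(R)$ for all large $R$, where $c_q>0$;

(c) $n_1(R)=\infty$ for $R\ge4$.

**Proof.** Solving the equations, we see that $P[\alpha]$ is onto if and only if $\Phi(\alpha)\ne1$, where

$$\Phi(\alpha)=\int_0^1e^{y(t)}\alpha^2(t)\,dt,\qquad y(t)=\int_0^t\alpha^1.\tag{5}$$

Since $\Phi(0)=0$, it suffices to find a point $\alpha$ of the set (2) with $\|\alpha\|_q\le R$ and $\Phi(\alpha)\ge1$. Then $\Phi(\lambda\alpha)=1$ for some $\lambda\in(0,1]$.

(a) Call a *loop of size $a$* on $[t_0,t_0+\ell]$ the function

$$\frac{2\pi a}{\ell}\Big(\cos\frac{2\pi(t-t_0)}{\ell},\ \sin\frac{2\pi(t-t_0)}{\ell}\Big).$$

It has zero mean. If $y(t_0)=0$, its contribution to $\Phi$ is

$$2\pi\int_0^1a\sin2\pi s\,\sinh(a\sin2\pi s)\,ds\ \ge\ \pi a^2.$$

Any $n$ homogeneous linear equations in $\mathbb R^{2n}$ have a solution $c$ with

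$$\max|c_j|\le1,\qquad\sum c_j^2\ge n.\tag{6}$$

Indeed, an extreme point of the intersection of the solution space with the cube has at least $n$ coordinates equal to $\pm1$.

Let $n=\lfloor R^2/(16\pi)\rfloor\ge1$. Cut $[0,1]$ into $2n$ equal cells and put a loop of size $Rc_j/(4\pi n)$ on the $j$-th cell. Choose $c$ as in (6) so that $\varphi_1,\dots,\varphi_n$ annihilate the resulting $\alpha$. Then $\|\alpha\|_\infty\le R$ and $\Phi(\alpha)\ge R^2/(16\pi n)\ge1$.

(b) Let $q'=q/(q-1)>2$. Given $\varphi_1,\dots,\varphi_n$ with $n$ large, we construct $\alpha$ annihilated by them such that

$$\Phi(\alpha)\ge1,\qquad\|\alpha\|_q\le C_q\sqrt n\,\frac{\log\log n}{\log n}.$$

Taking $n=\lfloor c_q\nu_q(R)\rfloor$ with a small $c_q$ then proves (b).

Cut $[0,1]$ into $n$ equal *large* cells, and each of them into $b=\lfloor n^{q'/2-1}\rfloor$ equal *small* cells. Number the small cells by residues modulo $D=bn$. Put

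$$k=\lfloor10^{-5}b\rfloor,\qquad H=1+\frac12+\dots+\frac1k,\qquad\theta=\frac{\log H}{H}.$$

Then $D^{1/q'}\le\sqrt n$, and $H$ has the order $\log n$.

Let $f_1=-\theta D/j$ on the small cell $j$ for $0<|j|\le k$, and let $f_2=\theta D$ on the small cell $0$. Elsewhere these functions vanish. Since $\sum j^{-q}<\infty$,

$$\|f_i\|_q\le C_q\theta D^{1/q'}\le C_q\theta\sqrt n.$$

The discrete Fourier coefficients $\hat f(\omega)=D^{-1}\sum_jf(j)e^{-2\pi\mathrm ij\omega/D}$ satisfy $|\hat f_2|=\theta$ and $|\hat f_1|\le4\theta$. The latter follows from the classical bound $|\sum_{j\le k}j^{-1}\sin jt|\le2$.

Average the $2n$ scalar components of the $\varphi_j$ over the small cells. Let $\mathcal L$ be spanned by these step functions and by the indicators of the large cells, so that $\dim\mathcal L\le3n$. Let $\Pi$ be the $L_2$-orthogonal projection onto $\mathcal L$.

For a unit vector $\psi\in\mathcal L$, the mean of $\langle f_i,\psi\rangle^2$ over the $D$ cyclic shifts of $f_i$ equals $\sum|\hat f_i|^2|\hat\psi|^2\le\max|\hat f_i|^2$. Hence the mean of $\|\Pi f_1\|_2^2+\|\Pi f_2\|_2^2$ over simultaneous shifts is at most $51n\theta^2$. For at least half of the shifts, the block $\Sigma$ of $2k+1$ small cells carrying $f_1,f_2$ lies in one large cell. So we can fix such a shift for which the functions $g_i=\Pi f_i$ satisfy

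$$\|g_1\|_2^2+\|g_2\|_2^2\le102\,n\theta^2.\tag{7}$$

Put $\alpha^i=f_i-g_i$. Then $\alpha$ is annihilated by all $\varphi_j$ and has zero mean on every large cell. As $\|g_i\|_q\le\|g_i\|_2$, it also satisfies the required norm bound.

Write $y=y_f-y_g$, where $y_f,y_g$ are the primitives of $f_1,g_1$. The function $y_f$ vanishes outside $\Sigma$, lies between $0$ and $\theta H=\log H$, and equals $\log H$ on the support of $f_2$. Both $y$ and $y_f$ vanish at the ends of each large cell $I$. Thus, on $I$,

$$|y_g|\le\int_I|g_1|\le11\theta\le\log2$$

for large $n$. Since $\int\alpha^2=0$, we have $\Phi(\alpha)=\int(e^y-1)(f_2-g_2)$. Using (7) and $n\operatorname{mes}\Sigma\le3\cdot10^{-5}$, we obtain

$$\int(e^y-1)f_2\ge\theta(H/2-1),$$

$$\int_\Sigma|e^y-1|\,|g_2|\le2H\cdot11\theta\sqrt{n\operatorname{mes}\Sigma}\le\theta H/4,$$

$$\int_{[0,1]\setminus\Sigma}|e^y-1|\,|g_2|\le2\sum_I\int_I|g_1|\int_I|g_2|\le\frac2n\|g_1\|_2\|g_2\|_2\le102\,\theta^2.$$

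Therefore $\Phi(\alpha)\ge\frac14\log H-\theta-102\theta^2\ge1$ for large $n$.

(c) Let $t_0\in(0,1)$ be a common Lebesgue point of the $\varphi_j$. A single loop of size $2/\pi$ on $[t_0,t_0+\ell]$ has $L_1$-norm $4$ and $\Phi\ge4/\pi>1$. It has zero mean, so it enters the set (2) as $\ell\to0$. □

The absence of controls in (4) is inessential. Extend the system by $\dot x=(u,0)$ on $[-1,0]$ and by $\dot x=(u,u)$ on $[1,2]$, and prescribe $x(-1)$ and $x(2)$. This operator is onto at $\alpha=0$. It is not onto when $y(1)=0$ and $\Phi=1$, as in all three constructions.

Part (a) rests on the averaging effect by which fast loops generate a commutator (Kurzweil and Jarník, 1987). Part (b) is close to the theory of widths. By duality, the results of (Kulanin, 1983) and (Malykhin, 2025) on the class $W_1^1$ say that the number of functionals needed to make the primitives of $\alpha$ uniformly small has the order $(R\log R)^2$. Subtracting a projection from a concentrated function is in the spirit of the lower bounds of Malykhin and of (Gluskin, 1983). The threshold for covering turns out to be lower than this linear one, by the factor $(\log\log R)^2$.

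## 2. COVERING ON BALLS OF $L_q$

We return to the general family (1). Let $X_0$ be the fundamental matrix of $\dot x=\sum\alpha_0^iA^ix$, and let $E$ be the identity matrix. Put

$$v=\alpha-\alpha_0,\qquad a^i=X_0^{-1}A^iX_0,\qquad h=v\cdot a=\sum v^ia^i.$$

The fundamental matrix for $\alpha$ is $X_0Y$, where $\dot Y=hY$, $Y(0)=E$. Constants $C$ below depend only on $q$ and the data $A,B,K,\alpha_0,\beta_0$.

**Lemma 1.** There are $\varepsilon>0$ and $C$ with the following property. Let $\mathcal A\subset L_\infty^M$ be bounded in $L_1$, and let $[0,1]$ be cut into $k$ equal cells. Suppose that, for each $\alpha\in\mathcal A$,

$$|Y(t)-E|\le\varepsilon\quad\text{at }t=1\text{ and on a union of cells of measure}\ \ge1-\varepsilon.\tag{8}$$

Then the operators (1) are uniformly covering for $\alpha\in\mathcal A$ and $\beta$ in a neighborhood of $\beta_0$ of rank at most $Ck$. If there is no control term, (8) is needed only at $t=1$.

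**Proof.** If the first component of (1) vanishes and $x(0)=\xi$, then the second equals

$$\Lambda[\alpha,\beta](\xi,u)=K_0\xi+K_1X_0(1)Y(1)\Big(\xi+\int_0^1Y^{-1}X_0^{-1}\sum\beta^jB^ju^j\,dt\Big).$$

The operator $\Lambda_0=\Lambda[\alpha_0,\beta_0]$ maps onto $\mathbb R^s$, so it has a bounded right inverse.

Let $\varepsilon\le1/2$. Split each cell into at most $C(\varepsilon)$ measurable sets $D$ on which all $X_0^{-1}B^j$ oscillate by at most $\varepsilon$. For small $\delta$, the inequalities

$$\Big|\int_D(\beta^j-\beta_0^j)\operatorname{sign}\beta_0^j\Big|<\delta$$

imply $\int_D|\beta^j|\ge\frac12\int_D|\beta_0^j|$ for all $D$ and $j$. They define the required neighborhood.

Fix $\alpha$ and $\beta$. If $D$ lies in the union from (8) and $\int_D|\beta_0^j|>0$, put

$$\tilde u^j=\operatorname{sign}\beta^j\cdot\frac{\int_D\beta_0^ju^j}{\int_D|\beta^j|}\quad\text{on }D.$$

Otherwise put $\tilde u^j=0$ on $D$. The map $u\mapsto\tilde u$ is linear, and

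$$\|\tilde u^j\|_\infty\le2\|u^j\|_\infty,\qquad\int_D|\beta^j\tilde u^j|\le\int_D|\beta_0^ju^j|.$$

Moreover, $\int_D\beta^j\tilde u^j=\int_D\beta_0^ju^j$ for every $D$ in that union.

It follows that the operator $(\xi,u)\mapsto\Lambda[\alpha,\beta](\xi,\tilde u)$ differs from $\Lambda_0$ in norm by at most $C_1\varepsilon$, where $C_1$ depends only on the data. For a small fixed $\varepsilon$, it therefore has a uniformly bounded right inverse.

To solve (1) with a given right-hand side, first solve the differential equation with $x(0)=0$ and $u=0$. Then correct the endpoint component by this right inverse. The $L_1$-norms of $\alpha$ and $\beta^j\tilde u^j$ are under control, so Gronwall's inequality bounds the solution in $W$ uniformly. □

To prove that $n_q(R)\le n+Ck$, it is now enough to find $n$ functionals from $L_1$ whose *vanishing* at $v$, together with $\|v\|_q\le R+1$, implies (8) with $\varepsilon/2$. Indeed, suppose that $\|v\|_q\le R$ and these functionals are smaller than $\delta$ at $v$. Then $v$ is within $O(\delta)$ of their common kernel in $L_\infty$. Since $Y$ is Lipschitz in $v$ on bounded sets of $L_1$, (8) holds for small $\delta$.

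For an interval $I$, let $G_I$ be the transition matrix of $\dot Y=hY$ across $I$, and put $h_I=\int_Ih$, $\mu_I=\int_I|h|$. The series of iterated integrals gives

$$|G_I-E|\le e^{\mu_I}-1,\qquad|G_I-E-h_I|\le\mu_I^2\quad\text{if }\mu_I\le1.\tag{9}$$

The quantity $1+|G-E|$ is submultiplicative. Hence, for any partition of $[0,1]$ into intervals with $\sigma=\sum(|h_I|+\mu_I^2)\le1$,

$$\max_t|Y(t)-E|\le e^{\sigma+\sqrt\sigma}-1.\tag{10}$$

For $q<2$ we need a multiscale version of this bound, in the spirit of rough path estimates (Lyons, 1998). Dyadic intervals of length $2^{-j}$ are said to have level $j$. Fix $J$, consider only levels $0,\dots,J$, and put

$$Q(I)=\sum_{I'\subsetneq I}|h_{I'}|^2+\sum_{I'\subset I,\ \text{level }J}\mu_{I'}^2,\qquad\lambda_I=\log\big(1+|G_I-E-h_I|\big).$$

The sum of the values of $Q$ over disjoint dyadic subintervals of $I$ does not exceed $Q(I)$.

**Lemma 2.** If $Q(I)\le1$, then

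$$\lambda_I\le Q(I)\exp\sqrt{JQ(I)}.\tag{11}$$

**Proof.** Take a dyadic interval, denote the quantities for its halves by one and two primes, and write $\rho=|G-E-h|$. From $G=G''G'$ we get

$$1+\rho\le(1+\rho')(1+\rho'')+|h'||h''|+|h'|\rho''+|h''|\rho'.$$

Divide by $(1+\rho')(1+\rho'')$ and take logarithms. Since $z/(1+z)\le\log(1+z)\le z$ for $z\ge0$,

$$\lambda\le\lambda'+\lambda''+|h'||h''|+|h'|\lambda''+|h''|\lambda'.$$

Let $s_j$ and $d_j$ be the sums of $\lambda_{I'}$ and of $|h_{I'}|^2$ over the subintervals of $I$ of level $j$. Then

$$s_{j-1}\le\big(1+\sqrt{d_j}\big)s_j+d_j.$$

By (9), $s_J$ is at most the second sum in $Q(I)$. Iterating, we obtain $\lambda_I\le Q(I)\exp\sum\sqrt{d_j}$, where the sum is over the at most $J$ levels finer than that of $I$. Cauchy's inequality gives (11). □

The functionals will be chosen at random, following the idea of (Kashin, 1977). We use this known result.

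**Theorem 2** (Pajor and Tomczak-Jaegermann, 1986; see Vershynin, 2018, Sec. 9.4). Let $\mathcal K\subset\mathbb R^d$ be bounded, convex and symmetric, and let $\gamma$ be a standard Gaussian vector. For each $n\ge1$ there are $n$ linear forms such that every point of $\mathcal K$ at which they vanish has norm at most

$$C_0\,n^{-1/2}\,\mathsf E\sup_{z\in\mathcal K}\langle\gamma,z\rangle,$$

where $C_0$ is an absolute constant.

**Theorem 3.** Let $P[\alpha_0,\beta_0]$ be onto and $1<q\le\infty$. Then $n_q(R)\le C\nu_q(R)$ for all large $R$.

**Proof.** Let $\|v\|_q\le R+1$, so that $\|h\|_q\le CR$.

For $q\ge2$, require $h_I=0$ on each of $k$ equal cells. These are $m^2k$ conditions, and they give $\sigma\le\|h\|_2^2/k$. By (10), it suffices to take $k$ of the order $R^2$.

Let $1<q<2$ and $J=\lceil2q'\log_2R\rceil$. Consider the set $\mathcal K$ of vectors $(\int_If)_I$, where $f$ is a scalar function with $\|f\|_q\le1$ and $I$ runs over the levels $1,\dots,J$. Almost every point belongs to exactly $J$ of these intervals. Hence

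$$\mathsf E\sup_{z\in\mathcal K}\langle\gamma,z\rangle=\mathsf E\Big\|\sum\gamma_I\chi_I\Big\|_{q'}\le\Big(\int_0^1\mathsf E\Big|\sum\gamma_I\chi_I(t)\Big|^{q'}dt\Big)^{1/q'}\le C\sqrt J.$$

Impose the $n$ conditions of Theorem 2 on each entry of $h$. They give $\sum_I|h_I|^2\le CR^2J/n$. At level $J$, Hölder's inequality gives

$$\sum\mu_I^2\le\Big(\sum\mu_I^q\Big)^{2/q}\le2^{-2J/q'}\|h\|_q^2\le CR^{-2}.$$

We can therefore choose $n\le C(RJ/\log J)^2\le C\nu_q(R)$ so that $Q=Q([0,1])$ satisfies

$$JQ\le\tfrac14\log^2J.\tag{12}$$

Take as cells the $k$ dyadic intervals of one level, where $J\le k<2J$, and require in addition that $h_I=0$ on each cell. By (11) and (12), at every endpoint $t$ of a cell,

$$\log\big(1+|Y(t)-E|\big)\le\sum_{\text{cells}}\lambda_I\le Q\sqrt J\le\frac{\log^2J}{4\sqrt J}\to0\qquad(R\to\infty).$$

It remains to look inside the cells. Fix $\eta\in(0,1)$ and call a cell $I$ good if $JQ(I)\le\eta^2$. By (12), at most $\log^2J/(4\eta^2)$ cells are not good, so their total measure tends to zero.

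A proper initial segment of a good cell $I$ consists of dyadic intervals $I_l$ of different levels and a part of one interval $I_*$ of level $J$. There are at most $J$ pieces in all. By (9) and (11), the transition matrix $G$ across this segment satisfies

$$\log(1+|G-E|)\le\sum|h_{I_l}|+\mu_{I_*}+\sum\lambda_{I_l}\le\sqrt{JQ(I)}+Q(I)e^\eta\le4\eta.$$

For small $\eta$ and large $R$, this gives (8) with $\varepsilon/2$. □

For $q<2$, averages over a partition into $k$ intervals cannot replace the random functionals. In example (4), a loop of size $2/\pi$ on the longest interval has zero averages and $L_q$-norm at most $4k^{1/q'}$. So one would need $k>(R/4)^{q'}$.

Lemma 1 and (10) also apply to the unbounded set $\{\alpha:\alpha^i\ge-R\text{ for all }i\}$, $R\ge1$. On $k$ equal cells, the inequalities $|\int_Iv^i|<1/k$ and $|h_I|<1/k^2$ give $\mu_I\le CR/k$ and $\sigma\le CR^2/k$, and they bound $\|\alpha\|_1$. Thus a neighborhood of rank $O(R^2)$ suffices here too.

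## 3. COVERING FOR OPERATORS WITH ANALYTIC COEFFICIENTS

In the original case $q=\infty$, the order of growth reflects how far the coefficients are from commuting. Suppose that $A^i$ and $\alpha_0$ are real analytic on $[0,1]$ and that (1) has no control term. Define the *order* $p$ of the family $a=(a^i)$ as the largest integer such that

$$[a^i(t),a^k(s)]=O(|t-s|^p)\quad\text{for all }i,k.$$

If all these commutators vanish identically, put $p=\infty$.

**Theorem 4.** Under these assumptions, let $p<\infty$. Then, for large $R$:

(a) $n_\infty(R)\le CR^{2/(p+1)}$ for any $K_0,K_1$ such that $P[\alpha_0]$ is onto;

(b) $n_\infty(R)\ge cR^{2/(p+1)}$, with $c>0$, for some such $K_0,K_1$ independent of $R$.

If $p=\infty$ and $P[\alpha_0]$ is onto, then $n_\infty(R)\le m^2$ for all $R$.

**Proof.** If $p=\infty$, then $Y(1)=\exp\int_0^1h$, and Lemma 1 applies.

Let $p<\infty$ and $r=\lfloor p/2\rfloor$. We use the transformation of (Goh, 1966). Put

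$$v_0=v,\qquad v_{j+1}(t)=\int_0^tv_j,\qquad a_j=(-d/dt)^ja,$$

and let $\dot Y_j=(v_j\cdot a_j)Y_j$, $Y_j(0)=E$.

Applying $\partial_t\partial_s$ to the commutators, we see that $a_j$ has order $p-2j$ for $j\le r$. For $j<r$ this order is at least $2$, so $a_j^i(t)$ commutes with $a_j^k(t)$ and $\dot a_j^k(t)$. Differentiation then shows that

$$Y_j=\exp(v_{j+1}\cdot a_j)\,Y_{j+1},\qquad j<r.\tag{13}$$

Write $b=a_r$ and $y=v_{r+1}$. If $p$ is odd, the matrices $b^i(t)$ still commute with each other. In this case put $Y_r=e^{y\cdot b}U$. The formula for the derivative of the exponential gives, for $|y|\le1$,

$$\dot UU^{-1}=-\int_0^1e^{-s\,y\cdot b}(y\cdot\dot b)\,e^{s\,y\cdot b}\,ds=-y\cdot\dot b+\tfrac12[y\cdot b,\,y\cdot\dot b]+O(|y|^3).\tag{14}$$

(a) Let $\|v\|_\infty\le R+1$. Require $v$ to be orthogonal to all polynomials of degree at most $r$ on each of $n$ equal cells. These are $M(r+1)n$ conditions. Then $v_1,\dots,v_{r+1}$ vanish at the ends of the cells and $|v_j|\le(R+1)n^{-j}$. By (13), $Y(1)=Y_r(1)$.

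For $p=2r$, apply (10) to $v_r\cdot b$. Since $v_r$ has zero mean on each cell and $b$ is Lipschitz,

$$\sigma\le C(Rn^{-r-1}+R^2n^{-2r-1}).$$

For $p=2r+1$ we have $Y_r(1)=U(1)$. When $|y|\le1$, (14) gives $|U(1)-E|\le CRn^{-r-1}$.

In both cases $Y(1)$ is as close to $E$ as required once $n\ge CR^{2/(p+1)}$. Lemma 1 and the remark after it prove (a).

(b) We first choose a matrix function $\Gamma\not\equiv0$. For even $p$, take $\Gamma=[b^k,b^i]$ with suitable $i,k$. For odd $p$, differentiating $[b^i,b^k]\equiv0$ shows that $[b^i,\dot b^k]$ is symmetric in $i,k$. These functions do not all vanish, so we can take $\Gamma=[\zeta\cdot b,\zeta\cdot\dot b]$ with a suitable $\zeta\in\mathbb R^M$.

Fix an interval $\Delta$, a row $\omega$ and a column $\xi$ such that $\omega\Gamma(t)\xi\ge1$ on $\Delta$. Given $n$ functionals, cut $\Delta$ into $2n$ equal cells $[t_j,t_j+\ell]$. Let $v=0$ outside $\Delta$. On the $j$-th cell, put $s=(t-t_j)/\ell$ and define $v$ as follows, with $0<\eta<1$ and $|c_j|\le1$.

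*Even $p$.* Fix $\phi,\psi\in C_0^\infty(0,1)$ with $\int\phi\psi'=1$. Let $v$ be the $r$-th derivative of the function $v_r$ with components

$$v_r^i=\eta c_j\ell^{-1/2}\phi'(s),\qquad v_r^k=\eta c_j\ell^{-1/2}\psi'(s),$$

the other components being zero. Expand the transition matrix of $Y_r$ across the cell in iterated integrals. The first integral is $O(\ell^{3/2})$, the second is $\eta^2c_j^2\ell\,\Gamma(t_j)+O(\ell^2)$, and the rest sum to $O(\ell^{3/2})$.

*Odd $p$.* Fix $\phi\in C_0^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=2$. Let $v$ be the $(r+1)$-th derivative of $y=\eta c_j\phi(s)\zeta$. For small $\eta$, (14) and (9) show that the transition matrix of $U$ across the cell is $E+\eta^2c_j^2\ell\,\Gamma(t_j)+O(\eta^3\ell+\ell^2)$.

In both cases $v$ is linear in $c$ and $\|v\|_\infty\le Cn^{(p+1)/2}$. Multiplying the transition matrices and using (13), we get

$$Y(1)=E+\eta^2\ell\sum c_j^2\,\Gamma(t_j)+O(\eta^3+\sqrt\ell).\tag{15}$$

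Choose $c$ as in (6) so that the given functionals vanish at $v$. For a small fixed $\eta$ and all large $n$, (15) yields

$$\omega(Y(1)-E)\xi\ge\kappa,\qquad\kappa=\tfrac14\eta^2\operatorname{mes}\Delta.$$

Now set $K_0=E+\kappa^{-1}\xi\omega$ and $K_1=-\kappa^{-1}\xi\omega X_0(1)^{-1}$. These matrices depend neither on $n$ nor on the functionals, and

$$\det\big(K_0+K_1X_0(1)Y(1)\big)=1-\kappa^{-1}\omega(Y(1)-E)\xi.$$

This determinant equals $1$ at $\alpha_0$ and is nonpositive at $\alpha_0+v$. Hence $P$ fails to be onto at some point of the segment between them. Thus $n_\infty(R)>n$ whenever $n$ is large and $R\ge Cn^{(p+1)/2}$. □

Every finite $p$ occurs. With matrix units $e_{jk}$, $0\le j,k\le p+2$, take $\alpha_0=0$ and

$$A^1(t)=\sum_{j=0}^p\binom pjt^{p-j}e_{0,j+1},\qquad A^2(t)=\sum_{j=0}^p(-t)^je_{j+1,p+2}.$$

Then $A^1(t)A^2(s)=(t-s)^pe_{0,p+2}$, and the other products vanish.

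## 4. THE DISTANCE ESTIMATE FOR A SYSTEM WITH SLIDING MODES

On $[0,T]$ consider the system

$$\dot x=\sum_{i=1}^N\alpha^if(x,u^i,t),\quad K(x(0),x(T))=0,\quad g(x,u^i,t)=0,\quad\sum\alpha^i=1,\tag{16}$$

under the smoothness assumptions of (Dmitruk, 2002, Sec. 2). Let $F(w)$ be the collection of residuals of (16) at $w=(x,u,\alpha)\in W\times L_\infty^N$. The first residual is measured in $L_1$ and the last two in $L_\infty$. Let $\mathcal M=F^{-1}(0)$ and $w_0=(x_0,u_0,\alpha_0)\in\mathcal M$.

We say that the *nonlocal estimate holds on $V\cap S$* if there are $L,\varepsilon>0$ such that

$$\operatorname{dist}(w,\mathcal M)\le L\|F(w)\|\tag{17}$$

whenever

$$\|x-x_0\|_C<\varepsilon,\quad\|u-u_0\|_\infty<\varepsilon,\quad\alpha\in V\cap S,\quad\|F(w)\|<\varepsilon.\tag{18}$$

The last inequality is absent from Dmitruk's statement for bounded $S$. We include it because our sets need not be bounded in $L_\infty$. Put $S_q(R)=\{\alpha\in L_\infty^N:\|\alpha-\alpha_0\|_q\le R\}$.

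**Corollary.** Let $F'(w_0)$ be onto and $q>1$. For every large $R$, the nonlocal estimate holds on $V\cap S_q(R)$ for some neighborhood $V$ of $\alpha_0$ of rank at most $C\nu_q(R)$, with $C$ independent of $R$.

**Proof.** By Lemma 1 of (Dmitruk, 2002), surjectivity of $F'(w_0)$ implies that the matrices $H_i=g'_u(x_0,u_0^i,t)$ have bounded right inverses $H_i^+$. Consider the linearization of (16) at $(x_0,u_0,\alpha)$, with right-hand sides $\bar\eta^i,\bar\nu$ in the last two groups of equations. These two groups are solved by the substitution

$$\bar u^i=H_i^+(\bar\eta^i-g'_x\bar x)+(E-H_i^+H_i)z^i,\qquad\bar\alpha^N=\bar\nu-\sum_{i<N}\bar\alpha^i.$$

What remains is an operator (1) with $\beta=(\alpha,1,\dots,1)$, and it is onto at $\alpha_0$. By Theorem 3, the operators $F'(x_0,u_0,\alpha)$ are uniformly covering for $\alpha\in S_q(R+1)$ in a set (2) of the required rank.

Since $\|\alpha\|_1$ is bounded, $F'(x,u,\alpha)$ is uniformly close to $F'(x_0,u_0,\alpha)$ when $(x,u)$ is uniformly close to $(x_0,u_0)$. So it is $b$-covering for some common $b>0$.

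Shrink $\delta$ and $\varepsilon$. Then every $w$ satisfying (18) with $S=S_q(R)$ is the center of a ball of fixed radius on which $F'$ is $b$-covering. By the covering theorem of (Dmitruk, Milyutin and Osmolovskii, 1980), the image of each smaller ball of radius $\rho$ about $w$ contains the ball of radius $b\rho/2$ about $F(w)$. This gives (17) for small $\|F(w)\|$. □

For the lower bounds, take $N=3$, $x,u\in\mathbb R^2$, no mixed constraints, and

$$f=(u_1x_1,\ u_2x_1),\qquad K=\big(x_2(0),\ x_2(T)-x_1(0)\big).\tag{19}$$

Let $x_0=0$ and $\alpha_0=(\frac13,\frac13,\frac13)$. Let $u_0^i$ be the vertices of an equilateral triangle centered at $0$, with $|u_0^i|=2$.

**Theorem 5.** For system (19), $F'(w_0)$ is onto, but the nonlocal estimate fails on $V\cap S$ in each of the following cases:

(a) $T\ge8$, $S$ consists of all $\alpha$ with values in the standard simplex, and $V$ has rank at most $T^2/(16\pi)$;

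(b) $T=1$, $S=S_q(R)$ with $q>1$ and $R$ large, and $V$ has rank at most $c_q\nu_q(R)$, for a sufficiently small $c_q>0$;

(c) $T=1$, $S=S_1(4)$, and $V$ is arbitrary.

**Proof.** We have $F'(w_0)\bar w=\big(\dot{\bar x},\,K(\bar x(0),\bar x(T)),\,\sum\bar\alpha^i\big)$, and this operator is onto.

For $v\in\mathbb R^2$ put $\alpha^i(v)=\frac13+\frac16\langle v,u_0^i\rangle$. Then

$$\sum\alpha^i(v)=1,\qquad\sum\alpha^i(v)u_0^i=v,\qquad|\alpha(v)-\alpha_0|\le|v|,$$

and $\alpha(v)$ lies in the simplex if $|v|\le1$. The preimage of $V$ under this affine map has no greater rank than $V$.

Hence, in each case, the proof of Theorem 1 gives a bounded function $v$ with $\Phi(v)=1$ such that $\alpha(v)$ lies in $S$ and in the interior of $V$. In case (a), we apply it with $q=\infty$, $R=T$ and pass from $v(t)$ to $T^{-1}v(t/T)$. This preserves $\Phi$, now taken over $[0,T]$.

For small $\tau>0$, put $v_\tau=(v^1,(1-\tau)v^2)$, so that $\Phi(v_\tau)=1-\tau$. Let $w_\tau=(x_\tau,u_0,\alpha(v_\tau))$, where $x_\tau$ solves the differential equation with $x_\tau(0)=(\tau,0)$. Then $\|F(w_\tau)\|=\tau^2$, and for any given $\varepsilon$ the point $w_\tau$ satisfies (18) when $\tau$ is small.

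Suppose that $w\in\mathcal M$ and $\|w-w_\tau\|<\tau$. Then $x_1(0)\ne0$, and the endpoint conditions force $\Phi(\sum\alpha^iu^i)=1$. Since $\Phi$ is Lipschitz on bounded sets, $\|w-w_\tau\|\ge c\tau$, with $c\in(0,1]$ independent of $\tau$. Thus $\operatorname{dist}(w_\tau,\mathcal M)\ge c\tau$, and (17) fails as $\tau\to0$. □

Dmitruk's approximation theorem for sliding modes needs only the existence of $V$. Recent work on related questions, such as (Fusco and Motta, 2021) and (Motta, Palladino and Rampazzo, 2026), studies normality conditions that exclude an infimum gap. We know of no earlier bounds on the rank of $V$. Theorem 5(a) shows that this rank may have to grow quadratically with the horizon, even for three linear modes in the plane with weights in the simplex.
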